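# Transducing Language Models at Optimal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Passing the output of a language model through a transformation defines a second language model, for instance over bytes instead of tokens, or over proteins instead of DNA. Its next-symbol distributions may require many calls to the original model. We determine how many, up to polynomial factors, for every transformation: deterministic or stochastic, finite-state or not. The answer is a single information quantity, which we call *width*. For a function, it can be replaced by the degeneracy of the graphs joining source prefixes to the target prefixes they can produce, and one stochastic beam attains this cost for all functions. It follows that a lossless change of units is about equally expensive in both directions. For finite-state transducers, with or without output noise, we find the exact exponent and the whole trade-off between queries and cross-entropy. For a strongly connected transducer with equivocation rate $E$ and capacity $C$, inputs of length $n$ cost $e^{\gamma n+o(n)}$ queries, where $1/\gamma=1/E+1/C$. A budget of $e^{Rn}$ queries leaves an excess cross-entropy of $C(1-R/\gamma)_+\,n+o(n)$. All bounds are worst-case over black-box source models.

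## 1 Introduction

The units a language model was trained on are often not the units its user needs. Snæbjarnarson et al. (2026a) address this by composing the model with a finite-state transducer. They compute next-symbol distributions of the resulting **transduced language model** by enumerating source prefixes and pruning the unlikely ones. Snæbjarnarson et al. (2026b) remove the bias of pruning by sampling the survivors.

These papers give algorithms, but they do not establish what the task costs. A protein of $n$ amino acids can have $6^n$ encodings. Must an algorithm look at all of them? What does a smaller budget achieve? And what happens for stochastic transformations and those beyond finite state, which the first paper leaves open?

This work answers these questions for black-box source models. There are two ways to account for a source prefix. One can start from the target and list the source prefixes that explain it. Or one can start from the source prefix and sample continuations until the target appears. We prove that a transformation is expensive precisely when both ways can be expensive for the same pair of prefixes.

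We obtain three results.

1. **Every transformation** has a width that determines its query cost up to polynomial factors (Theorem 3.1).
2. **For every function**, the cost is governed by a graph degeneracy. It is attained by a beam that uses only the liveness check of Snæbjarnarson et al. (2026a), and the lower bound holds even for error close to one (Theorem 3.2).
3. **For every functional finite-state transducer**, and every version of it with independent output noise, we compute the exact exponent of the cost and the optimal cross-entropy at each exponential budget (Theorem 6.1).

For the genetic code, the optimal cost grows as $3.089^n$, whereas every deterministic algorithm pays $6^n$.

## 2 Background

**Strings and language models.** Let $\mathcal X$ and $\mathcal Y$ be finite alphabets. We fix length limits $n,m\ge1$ and pad shorter strings with end-of-string symbols. Source strings thus form a nonempty set $S\subseteq\mathcal X^n$, and target strings lie in $\mathcal Y^m$. A **source model** is a distribution $p$ on $S$. We write $p(v)$ for the probability of starting with the prefix $v$. A **query** at $v$ returns the next-symbol distribution $p(\cdot\mid v)$, or a fixed default if $p(v)=0$. Logarithms are natural unless marked otherwise.

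**Transformations.** A **transformation** $W$ assigns a distribution on $\mathcal Y^m$ to each $x\in S$. Let $W(u\mid x)$ be the probability that the output starts with $u$. The transduced model has prefix probabilities
$$pW(u)=\sum_{x\in S}p(x)\,W(u\mid x).$$
A function $f:S\to\mathcal Y^m$ is a special case. A source prefix $v$ is **live** for $u$ if $f(x)$ starts with $u$ for some $x\in S$ extending $v$. A live prefix is a **cylinder** for $u$ if this holds for all such $x$.

**Interfaces.** An **interface** for $W$ is a randomized algorithm that receives a target prefix $u$, queries an unknown source model $p$, and returns a distribution $q(\cdot\mid u)$ on $\mathcal Y$. Its random bits are drawn once and shared by all calls, so each draw defines a language model $q$. Scoring a prefix or generating a continuation takes at most $m$ calls. We use three measures:

- The **cost** is the expected number of queries in one call, maximized over $p$ and $u$. We always charge at least one.
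- The **error** is $\sup_p\mathbb E\,\mathrm{TV}(pW,q)$, where TV is total variation distance.
- The **loss** is the excess cross-entropy $\sup_p\mathbb E\,\mathrm{KL}(pW\,\|\,q)$.

Let $Q_\epsilon(W)$ be the infimum of the costs of interfaces with error at most $\epsilon$. Computation between queries is free. Caching along a target string saves at most a factor $m$, since a call can replay its predecessors.

## 3 The Width of a Transformation

Two examples show that the number of live prefixes does not determine the cost.

**Example 1.** Let $f$ move the last symbol to the front. Every source prefix of length $n-1$ is live for every one-symbol target, so enumeration takes exponential time. However, each such prefix can lead to only $|\mathcal X|$ targets, and sampling estimates their probabilities quickly.

**Example 2.** Let $f$ translate $n$ codons into amino acids or stops, and cut the source after $s$ codons. A protein has up to $6^s$ live prefixes, and each prefix can lead to $21^{n-s}$ proteins. Listing is cheap for small $s$, and sampling is cheap for large $s$. At the worst cut, both counts are about $3.089^n$.

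For a general transformation, we replace these counts by likelihood ratios.

**Width.** A **cut** is a pair $(s,t)$ with $0\le s\le n$ and $0\le t\le m$. Given a source model $\mu$, draw $X\sim\mu$ and apply $W$. Let $V$ be the first $s$ source symbols and $U$ the first $t$ target symbols. We also write $\mu$ for their joint law and its conditionals. Define the **ambiguity** and the **gain** by
$$A=\frac1{\mu(V\mid U)},\qquad G=\frac{W(U\mid X)}{\mu(U\mid V)}.$$
The ambiguity measures how well the target hides the source prefix. The gain measures how much the rest of the source says about the target. The **width** at level $\delta$ is
$$w_\delta(W)=\min\{K\ge1:\ \Pr[A>K\text{ and }G>K]\le\delta\text{ for all }\mu\text{ and all cuts}\}.$$
The minimum exists because each probability is right-continuous in $K$ and at most $|\mathcal X|^n/K$.

**Theorem 3.1 (Width determines cost).** *Let $W$ be any transformation and $0<\delta<1$. Put $\ell=\lceil\log_2(16|\mathcal X|^n/\delta^2)\rceil$ and $\eta=\delta/(16\ell)$. Then*
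$$Q_{2nm\delta}(W)\le\frac{2n|\mathcal Y|}{\delta^2}\,w_\delta(W)
\qquad\text{and}\qquad
Q_\eta(W)\ge\frac{\eta^5}{3m}\,w_\delta(W).$$

[Proof: §4 and §A.1]

In particular, suppose $m$, $|\mathcal Y|$ and $\log|\mathcal X|$ are polynomial in $n$. A family of transformations then has interfaces of cost $\mathrm{poly}(n,1/\epsilon)$ if and only if its width is at most $\mathrm{poly}(n,1/\delta)$.

**Functions.** The **liveness graph** of $f$ at the cut $(s,t)$ is the bipartite graph joining $v\in\mathcal X^s$ to $u\in\mathcal Y^t$ when $v$ is live for $u$. The **degeneracy** of a graph is the largest minimum degree of a nonempty subgraph. Let $d(f)$ be the largest degeneracy over all cuts.

**Theorem 3.2 (One beam is optimal for all functions).** *For every function $f$ and every $0<\epsilon<1$,*
$$\frac{(1-\epsilon)^3}{256\,m\,(1+m\log|\mathcal Y|)}\;d(f)\ \le\ Q_\epsilon(f)\ \le\ \frac{2n^3m^2|\mathcal Y|}{\epsilon^2}\;d(f).$$
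*The upper bound is attained by the beam of §4, which uses $f$ only through the liveness check and the choice of beam size.*

[Proof: §4 and §A.2]

## 4 Algorithms

We first describe a certificate that each pair of prefixes can be handled by listing or by sampling.

**Guides.** A **guide of size $D\ge1$** for the cut $(s,t)$ consists of

- a list $L(u)\subseteq\mathcal X^s$ with $|L(u)|\le D$ for each $u\in\mathcal Y^t$, and
- numbers $\rho(u\mid v)\ge0$ with $\sum_{u\in\mathcal Y^t}\rho(u\mid v)\le D$ for each $v\in\mathcal X^s$.

The guide **covers** $(x,u)$ if $x_{\le s}\in L(u)$ or $W(u\mid x)\le\rho(u\mid x_{\le s})$. Its **failure** on $x$ is the sum of $W(u\mid x)$ over all $u$ for which $(x,u)$ is not covered.

Given a guide for each cut, put $W'(u\mid x)=W(u\mid x)$ if $(x,u)$ is covered at every cut $(s,|u|)$ with $s<n$. Otherwise put $W'(u\mid x)=0$. Define
$$\psi(v,u)=\max\{W'(u\mid x):x\in S\text{ extends }v\},\qquad\max\emptyset=0.$$
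This score extends liveness to stochastic maps. It is the largest likelihood still available from $v$ once the uncovered pairs are discarded.

**The beam.** The following procedure estimates a prefix probability. It uses the inclusion probabilities of Fearnhead and Clifford (2003), as do Snæbjarnarson et al. (2026b). Our version groups candidates by source length and uses independent coins.

```python
def beam(u, K):
    ω = {"": 1}
    for s in range(n):
        a = {v: ω[v]*ψ(v,u) for v in ω if ω[v]*ψ(v,u) > 0}
        τ = 0 if len(a) <= K else solve(Σ_v min(1, a[v]/τ) == K)
        new = {}
        for v in a:
            π = 1 if a[v] >= τ else a[v]/τ
            if coin(π):
                for symbol, prob in query(v):
                    new[v + symbol] = ω[v]*prob/π
        ω = new
    return Σ_x ω[x]*ψ(x,u)
```

Write $\hat Z(u)$ for its output. The **beam interface** returns $q(y\mid u)\propto\hat Z(uy)$. If all these estimates vanish, it returns an arbitrary distribution.

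**Lemma 4.1.** *Suppose every cut with $s<n$ and $t\ge1$ has a random guide of size $D$ whose expected failure is at most $\delta$ on every $x\in S$. For $K>D$, the beam interface has cost at most $n|\mathcal Y|K$ and error at most*
$$nm\left(\delta+\sqrt{D/(K-D)}\right).$$

*Proof.* Each round makes at most $K$ queries in expectation, which gives the cost. We bound the error in three steps.

1. *One target prefix.* Fix the guides and $u\in\mathcal Y^t$. Let $g(v)=\mathbb E_p[W'(u\mid X)\mid X\text{ extends }v]$, so that $g(v)\le\psi(v,u)$, and let $Z(u)=\mathbb E_p W'(u\mid X)$. Write $\omega_s,\tau_s$ for the weights and threshold in round $s$. Reweighting gives $\mathbb E\,\omega_s(v)\le p(v)$. It also makes $M_s=\sum_v\omega_s(v)g(v)$ a martingale with $M_0=Z(u)$ and $M_n=\hat Z(u)$. The conditional variance of its next increment is
$$\sum_{v:\,0<\pi(v)<1}\omega_s(v)^2g(v)^2\Big(\frac1{\pi(v)}-1\Big)
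\le\tau_s\sum_{v:\,0<\pi(v)<1}\frac{\omega_s(v)g(v)^2}{\psi(v,u)}\le\tau_sM_s.$$
By Cauchy–Schwarz, $\mathbb E|M_{s+1}-M_s|\le\sqrt{Z(u)\,\mathbb E\tau_s}$.

2. *All prefixes of length $t$.* Let $(L,\rho)$ be the guide at $(s,t)$. If $v\notin L(u)$, then $\psi(v,u)\le\rho(u\mid v)$. When $\tau_s>0$, the equation defining it therefore gives
$$K\le D+\tau_s^{-1}\sum_v\omega_s(v)\rho(u\mid v).$$
Hence $\mathbb E\tau_s\le\sum_vp(v)\rho(u\mid v)/(K-D)$, and these bounds sum over $u$ to at most $D/(K-D)$. Since $\sum_uZ(u)\le1$, a second use of Cauchy–Schwarz gives
$$\sum_u\mathbb E|\hat Z(u)-Z(u)|\le n\sqrt{D/(K-D)}.$$
Replacing $W$ by $W'$ removes total mass at most $n\delta$, on average over the guides. Thus
$$\mathbb E\sum_{u\in\mathcal Y^t}|\hat Z(u)-pW(u)|\le n\left(\delta+\sqrt{D/(K-D)}\right).\tag{1}$$

3. *Normalization.* Nonzero, nonnegative vectors $\alpha,\alpha'$ satisfy
$$\|\alpha\|_1\,\mathrm{TV}\big(\alpha/\|\alpha\|_1,\ \alpha'/\|\alpha'\|_1\big)\le\|\alpha-\alpha'\|_1.$$
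For $\alpha'=0$, the bound holds with any distribution in place of $\alpha'/\|\alpha'\|_1$. Couple $pW$ and $q$ one symbol at a time. The probability that they first differ at position $t$ is at most the left side of (1). Summing over $t$ finishes the proof. ∎

**Proof of the upper bound in Theorem 3.1.** Put $D=w_\delta(W)$ and fix a cut. Each source model $\mu$ defines a guide of size $D$ by
$$L(u)=\{v:\mu(v\mid u)\ge1/D\},\qquad\rho(u\mid v)=D\,\mu(u\mid v),$$
with undefined conditionals set to zero. An uncovered pair of positive probability has $A>D$ and $G>D$. The failure of this guide, averaged over $x\sim\mu$, is therefore at most $\delta$.

Only finitely many sets of covered pairs exist, so choosing $x$ against a guide is a finite zero-sum game. Von Neumann's minimax theorem gives one random guide whose expected failure is at most $\delta$ on every $x$. This guide does not depend on the source model. Apply Lemma 4.1 with $K=D(1+\delta^{-2})$. ∎

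**Proof of the upper bound in Theorem 3.2.** In each liveness graph, repeatedly delete a vertex of minimum degree, and assign each edge to the endpoint deleted first. Every vertex receives at most $d=d(f)$ edges. Let $L(u)$ contain the neighbors along edges assigned to $u$. Put $\rho(u\mid v)=1$ for edges assigned to $v$, and zero otherwise.

This guide never fails. Thus $W'=W$ and $\psi$ is the liveness indicator, so the algorithm never has to compute the guide. Apply Lemma 4.1 with $\delta=0$ and $K=d(1+n^2m^2/\epsilon^2)$. ∎

## 5 Lower Bounds

A hard source model uses its prefix as a key. It chooses a prefix that the target hides, and then emits a fixed continuation determined by that prefix. The target is much more predictable than it appears, but an interface can exploit this only by finding the key.

**Lemma 5.1 (Planting).** *Fix a source model $\mu$, a cut, and numbers $K>0$ and $M\ge1$. For an interface of cost $Q$, put*
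$$\beta=\Pr[A\ge K\text{ and }G\ge MA]-mQ/K.$$
*The interface has error at least $\beta-1/M$ and loss at least $\beta\log M-\log2$.*

*Proof.* For each prefix $v$ of length $s$ with $\mu(v)>0$, independently draw a complete string $x_v\sim\mu(\cdot\mid v)$. Let $p$ give $x_v$ probability $\mu(v)$. It suffices to prove both bounds on average over this table.

Generate the table as follows. Draw $(X,V,U)$ under $\mu$, and independently draw a table as above, with source model $p'$. Obtain $p$ by replacing the entry at $V$ with $X$. The resulting table has the required law and is independent of $V$. Conditionally on it, $X\sim p$, so $U$ has law $pW$. Let $q$ and $q'$ be the models that the interface produces from $p$ and $p'$, with the same random bits.

1. *The key is rarely found.* Let $T$ contain each prefix of length $s$ that is queried, or has an extension queried, while computing $q'(U)$. Then $\mathbb E|T|\le mQ$, and $T$ is independent of $V$ given $U$. Therefore
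$$\Pr[V\in T,\ A\ge K]=\mathbb E\sum_{v\in T}\mu(v\mid U)\,\mathbf 1\{\mu(v\mid U)\le1/K\}\le mQ/K.$$
So the event $F=\{A\ge K,\ G\ge MA,\ V\notin T\}$ has probability $\phi\ge\beta$. The two source models answer identically outside the subtree of $V$. Hence $q(U)=q'(U)$ on $F$.

2. *Without the key, the target is underrated.* On $F$,
$$pW(U)\ge\mu(V)W(U\mid X)=\mu(U)\,G/A\ge M\mu(U).$$
Since $q'$ is independent of $U$, we have $\mathbb E[q'(U)/\mu(U)]\le1$. Thus $\Lambda=q(U)/pW(U)$ satisfies $\mathbb E[\Lambda\mathbf 1_F]\le1/M$. It also satisfies $\mathbb E\Lambda\le1$.

Passing to prefixes of length $t$ increases neither divergence. The error is therefore at least $\mathbb E(1-\Lambda)_+\ge\phi-1/M$. By Jensen's inequality on $F$ and on its complement, the loss is at least
$$\mathbb E[-\log\Lambda]\ge\phi\log(\phi M)+(1-\phi)\log(1-\phi)\ge\beta\log M-\log2.\qquad∎$$

The lemma requires the gain to exceed the ambiguity, whereas width only makes both large. We close this gap in §A by keeping a random subset of the keys.

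Deterministic interfaces, including threshold pruning, obey a different law. Let $d^*(f)$ be the largest number of prefixes of one length that are live but not cylinders for one target prefix.

**Proposition 5.2.** *Every deterministic interface for $f$ with error at most $\epsilon$ has cost at least $(1-2\epsilon)d^*(f)/m$. There is an exact deterministic interface of cost at most $\max(1,n|\mathcal Y|d^*(f))$.*

*Proof.* For the upper bound, query every live prefix that is not a cylinder, and add the probabilities of the minimal cylinders. This is the decomposition of Snæbjarnarson et al. (2026a), written for padded strings.

For the lower bound, take $d^*$ such prefixes for $u$. Give each a completion whose image starts with $u$, and let $p$ be uniform on these completions. Computing $q(u)$ enters at most $mQ$ of their subtrees. In every other subtree, substitute a completion whose image does not start with $u$. The value $q(u)$ is unchanged, while the true probability falls from $1$ to at most $mQ/d^*$. Hence $1-mQ/d^*\le2\epsilon$. ∎

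## 6 Exact Rates for Finite-State Transducers

**Noisy transducers.** Take a trim finite automaton that reads one symbol per transition and has exactly one accepting path for each accepted string. Label each transition with a distribution on target strings of length at most $b$, where $b\ge1$. The output on an accepted string is the concatenation of independent draws along its path. We call this a **noisy transducer**. Let $W_n$ be its restriction to accepted strings of length at most $n$, with $m=bn$.

Every function computed by a finite-state transducer has this form, with point masses as labels, once an end marker is appended to its input. This is the unambiguous representation theorem for rational functions (Berstel, 1979, Ch. IV). The class also includes independent substitutions, insertions and deletions.

**Two rates.** Let $\sigma$ be a strongly connected component containing a cycle. For a random path $\Pi$ of $k$ transitions inside $\sigma$, with output $Z$, define the **equivocation rate** and the **capacity** by
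$$E_\sigma=\limsup_{k\to\infty}\frac1k\max H(\Pi\mid Z),\qquad C_\sigma=\limsup_{k\to\infty}\frac1k\max I(\Pi;Z).$$
The two maxima range separately over all laws of $\Pi$. Call $(\sigma,\sigma')$ an **active pair** if $E_\sigma>0$, $C_{\sigma'}>0$, and $\sigma'$ is reachable from $\sigma$. We allow $\sigma'=\sigma$.

**Theorem 6.1 (Queries versus cross-entropy).** *For a noisy transducer, put*
$$\gamma=\max\Big(\frac1{E_\sigma}+\frac1{C_{\sigma'}}\Big)^{-1},\qquad
\Delta(R)=\max\Big(C_{\sigma'}\Big(1-\frac R{E_\sigma}\Big)-R\Big)_+,$$
*where the maxima range over active pairs and are zero if there are none. Then:*

*(i) For every fixed $0<\epsilon<1$, we have $Q_\epsilon(W_n)=e^{\gamma n+o(n)}$.*

*(ii) For every fixed $R>0$, the optimal loss of an interface for $W_n$ of cost at most $e^{Rn}$ is $\Delta(R)\,n+o(n)$.*

[Proof: §B]

The formula describes the worst source model. It spends $Rn/E_\sigma$ symbols building a hidden key just too large to search. It spends the remaining symbols transmitting a codeword of that key at capacity. The loss is the information these symbols appear to carry, less the $Rn$ nats that the key contains.

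## 7 Applications

**Changing units in either direction.** If $f$ is injective, the liveness graphs of $f^{-1}$ are those of $f$ with their sides exchanged. Hence $d(f^{-1})=d(f)$. By Theorem 3.2, the two conversions have the same cost, up to factors polynomial in the lengths, the alphabet sizes, $1/\epsilon$ and $1/(1-\epsilon)$. This holds for every lossless encoding, however it is computed.

**Changing the generation order.** Let $f(x)=x_{\pi(1)}\cdots x_{\pi(n)}$ on $\mathcal X^n$, for a permutation $\pi$. At a cut, put $I=\{1,\dots,s\}$ and $J=\{\pi(1),\dots,\pi(t)\}$. The liveness graph is a disjoint union of complete bipartite graphs with sides $|\mathcal X|^{|I\setminus J|}$ and $|\mathcal X|^{|J\setminus I|}$. Therefore
$$d(f)=|\mathcal X|^{\max_{s,t}\min(|I\setminus J|,\,|J\setminus I|)}.$$
Reversal has $d=|\mathcal X|^{\lfloor n/2\rfloor}$. Example 1 has $d=|\mathcal X|$ but $d^*=|\mathcal X|^{n-1}$, so randomization reduces its cost from exponential to polynomial.

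**Letter-to-letter maps.** For a memoryless letter-to-letter map, $H(X_{1:k}\mid Y_{1:k})\le\sum_iH(X_i\mid Y_i)$ and $I(X_{1:k};Y_{1:k})\le\sum_iI(X_i;Y_i)$, with equality for independent inputs. Both rates can therefore be computed from one letter. Theorem 6.1 gives the following costs, with rounded bases and up to a factor $e^{o(n)}$.

| Transformation | $E$ | $C$ | Optimal cost |
|---|---|---|---|
| Lowercasing 52 letters | $\log2$ | $\log26$ | $1.771^n$ |
| Codons to amino acids or stop | $\log6$ | $\log21$ | $3.089^n$ |
| Independent bit flips with entropy $H$ bits each | $H\log2$ | $(1-H)\log2$ | $2^{H(1-H)n}$ |

**Spelling out tokens.** Suppose the vocabulary contains all bytes and a merged token `ab`. The token strings `a|b|ab` and `ab|a|b` have the same spelling, so $E\ge(\log2)/3$. Also $C\ge\log256$. With $Q=e^{Rn}$ queries, the optimal loss is
$$C\Big(n-\frac{\log Q}{\gamma}\Big)_++o(n).$$
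In effect, the budget pays for $(\log Q)/\gamma$ tokens, and each later token costs the full capacity in the worst case.

## 8 Conclusion

The query cost of a transduced language model is set by how much a source prefix can hide and how much its continuation can reveal. This principle characterizes all transformations up to polynomial factors and gives exact rates for finite-state ones. It also shows that stochastic beam summing is essentially optimal over arbitrary sources. A superpolynomial improvement must therefore use properties of the particular source model.

## A Proofs for the Lower Bounds

### A.1 The Lower Bound in Theorem 3.1

If $w_\delta\le4/\eta^3$, the claimed bound is below one. Otherwise take any $K$ with $4/\eta^3\le K<w_\delta$. Some $\mu$ and some cut have $\Pr[A>K,\ G>K]>\delta$.

**Choosing a scale.** Put $I=\mu(U\mid V)/\mu(U)=\mu(V\mid U)/\mu(V)$. We have $\mathbb E[1/I]\le1$ and $\mathbb E I\le\mathbb E[1/\mu(V)]\le|\mathcal X|^n$. By Markov's inequality, $I\in[\delta/4,\ 4|\mathcal X|^n/\delta]$ except with probability $\delta/2$. This range is covered by $\ell$ intervals of ratio two. Hence, for some $I_0\ge\delta/4$, the event
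$$F_0=\{A>K,\ G>K,\ I_0\le I\le2I_0\}$$
has probability at least $\delta/(2\ell)=8\eta$. Put $B=\eta^2K/4\ge1/\eta$ and $N=\lceil2I_0B\rceil$. Since $1/I_0\le1/\eta\le B$, we have $B\le N/I\le3B$ on $F_0$.

**Subsampling the keys.** Draw $v_1,\dots,v_N$ independently from the law of $V$, and let $\mu'=\frac1N\sum_j\mu(\cdot\mid v_j)$. Choose an index $j$ uniformly, put $V=v_j$, draw $X\sim\mu(\cdot\mid V)$, and apply $W$ to get $U$.

Given the list, $(X,V,U)$ has its law under $\mu'$. Unconditionally it has its law under $\mu$, and the other list entries are independent of it. Let $N_V$ be the multiplicity of $V$ in the list. By Markov's inequality, each of the following fails with probability at most $\eta$:
$$\mu'(U)\ge\eta\,\mu(U),\qquad
N\mu'(U)\le\frac{\mu(U\mid V)+N\mu(U)}\eta,\qquad
N_V\le\frac{1+N\mu(V)}\eta.$$
For the first, use $\mathbb E[\mu(U)/\mu'(U)]\le1$. For the other two, condition on $(j,X,U)$.

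The gain under $\mu'$ is still $G$. The ambiguity is $A'=N\mu'(U)/\big(N_V\,\mu(U\mid V)\big)$. When $F_0$ and the three inequalities hold,
$$A'\le\frac{1+N/I}\eta\le\frac{4B}\eta=\eta K<\eta G,
\qquad
\frac1{A'}\le\frac{I/N+1/A}{\eta^2}\le\frac2{\eta^2B}=\frac8{\eta^4K}.$$

Some fixed list therefore gives a source model $\mu'$ with $\Pr[A'\ge\eta^4K/8,\ G\ge A'/\eta]\ge5\eta$. Apply Lemma 5.1 to $\mu'$ with $M=1/\eta$. An interface of cost $Q$ and error at most $\eta$ satisfies
$$\eta\ge5\eta-\frac{8mQ}{\eta^4K}-\eta.$$
Thus $Q\ge3\eta^5K/(8m)\ge\eta^5K/(3m)$. Let $K$ increase to $w_\delta$. ∎

### A.2 The Lower Bound in Theorem 3.2

Put $d=d(f)$, $\xi=1-\epsilon$, $L=1+m\log|\mathcal Y|$ and $K=\xi^2d/(128L)$. The claim is $Q_\epsilon(f)\ge\xi K/(2m)$, so we may assume $K\ge1$.

Take a subgraph of a liveness graph with minimum degree $d$, source side $\mathcal V$ and target side $\mathcal U$. Sort the target degrees as $D_1\ge D_2\ge\cdots$. They sum to at least $d|\mathcal V|$, and $\sum_{j\le|\mathcal U|}1/j\le L$. So some $j$ has $jD_j\ge d|\mathcal V|/L$.

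Keep each source vertex independently with probability $4K/D_j$, which is at most one because $D_j\ge d$. Let $\mathcal V'$ be the kept set, and let $\mathcal U'$ be the set of target vertices with at least $K$ kept neighbors. For each of the first $j$ target vertices, the number of kept neighbors is binomial with mean at least $4K\ge4$. By Chebyshev's inequality, it falls below $K$ with probability at most $4/9$. Hence
$$\mathbb E|\mathcal U'|>j/2,\qquad\mathbb E|\mathcal V'|\le4KLj/d=\xi^2j/32.$$
Some outcome therefore has $|\mathcal V'|<\xi^2|\mathcal U'|/16$.

Define $\mu$ by choosing $U$ uniformly in $\mathcal U'$, then $V$ uniformly among its kept neighbors, and then a source string witnessing that edge. We always have $A\ge K$, and $G/A=\mu(V)/\mu(U)=\mu(V)|\mathcal U'|$. Therefore
$$\Pr[G/A<4/\xi]\le\frac{4|\mathcal V'|}{\xi|\mathcal U'|}\le\frac\xi4.$$
Lemma 5.1 with $M=4/\xi$ gives $\epsilon\ge1-\xi/2-mQ/K$, so $Q\ge\xi K/(2m)$. ∎

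## B Proof of Theorem 6.1

Let $h$ be the number of states. The automaton is trim and unambiguous, so a path is determined by its input and its two endpoints.

### B.1 Upper Bounds

Fix $R,\eta>0$. Choose $k\ge1/\eta$ so large that $\log h+\log(bk+1)\le\eta k/2$, and so that the maxima in §6 are at most $(E_\sigma+\eta)k$ and $(C_\sigma+\eta)k$ for every $\sigma$. Then let $n\to\infty$. Implied constants may depend on the transducer, $k$ and $\eta$, except that those in $O(\eta)$ are absolute.

**Blocks.** Split the padded source into $N=\lceil n/k\rceil$ blocks $x_1,\dots,x_N$. Its **header** $\theta(x)$ records the unpadded length and the states of its path at the block boundaries, with the last state repeated through the padding. The set $\Theta$ of headers has size at most $(n+1)h^{N+1}\le e^{\eta n}$.

A header prescribes the endpoints and the length of the path in block $j$. Let $W_{\theta,j}$ be the channel from the inputs of such paths to their outputs $z_j\in\mathcal Z=\mathcal Y^{\le bk}$. These channels come from a finite set that does not depend on $n$. Let $e_j$ be the largest conditional entropy of the input given the output, and let $c_j$ be the capacity.

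There are strictly positive distributions $\lambda_{\theta,j}(\cdot\mid z)$ on inputs and $r_{\theta,j}$ on $\mathcal Z$ such that every input $x_j$ satisfies
$$\mathbb E\big[-\log\lambda_{\theta,j}(x_j\mid z_j)\big]\le e_j+1,\qquad
\mathbb E\Big[\log\frac{W_{\theta,j}(z_j\mid x_j)}{r_{\theta,j}(z_j)}\Big]\le c_j+1.\tag{2}$$
To see this, restrict $\lambda$ and $r$ to be at least half the uniform distribution pointwise. Both objectives are then continuous and convex in these variables, and linear in the input law. For a given input law, averaging the posterior, or the output marginal, with the uniform distribution achieves the bound on average. The minimax theorem gives (2).

**An auxiliary transformation.** For each header, let $i$ be the first index with $e_1+\dots+e_i>Rn$, or $i=N$ if there is none. Let $J\in[i,N]$ be the largest index with $c_{i+1}+\dots+c_J\le Rn$. Define $W^+$ to output
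$$\theta(x),\ z_1,\ \dots,\ z_J,$$
followed by $N-J$ blanks. Each listed item is one target symbol, and each block is one source symbol. A query for the next block takes $O(1)$ ordinary queries. Call a string **well formed** if it has this shape, for some $\theta\in\Theta$ and $z_j\in\mathcal Z$.

**Its guides.** Put $B=e^{(R+3\eta)n}$. Consider a source prefix $v$ of $s$ blocks and a well-formed target prefix $u$ consisting of $\theta,z_1,\dots,z_t$ and possibly some blanks. Set
$$\rho(u\mid v)=B\prod_{j\le\min(s,t)}W_{\theta,j}(z_j\mid v_j)\prod_{s<j\le t}r_{\theta,j}(z_j).$$
If $s\le t$, let $L(u)$ contain the $v$ with $\prod_{j\le s}\lambda_{\theta,j}(v_j\mid z_j)\ge1/B$. A factor is zero when $v_j$ is not an input of its channel. All remaining values of $\rho$ are zero, and all remaining lists are empty. This guide has size $D=|\Theta|B$.

Fix $x$ and its header. There are three cases.

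- If $s\ge t$, then $W^+(u\mid x)\le\rho(u\mid v)$ always.
- If $s<t$ and $s<i$, then $\sum_{j\le s}-\log\lambda_{\theta,j}(x_j\mid z_j)$ has mean at most $Rn+N$.
- If $i\le s<t$, then $\sum_{s<j\le t}\log\big(W_{\theta,j}(z_j\mid x_j)/r_{\theta,j}(z_j)\big)$ has mean at most $Rn+N$, because $t\le J$.

In the last two cases, the pair is covered unless the sum exceeds $\log B$. The summands are independent and bounded, and $N\le2\eta n$. By Hoeffding's inequality, the failure is $e^{-\Omega(n)}$.

Lemma 4.1 with $K=n^8D$ now gives an interface for $W^+$ with error at most $1/n$ and cost $e^{(R+O(\eta))n}$. We choose its default distributions so that its model $q^+$ produces only well-formed strings.

**Returning to the target alphabet.** Given a string from $q^+$, fill each blank $j>J$ independently from $r_{\theta,j}$. Then remove the header, concatenate the blocks, and pad or truncate to length $m$. Call the resulting model $q$.

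A prefix probability of $q$ is a sum over the header, the block lengths, and the block in which the prefix ends. There are at most $|\Theta|(bk+1)^N N|\mathcal Z|=e^{O(\eta)n}$ terms. Each is a prefix probability of $q^+$ times known factors. So $q$ also has an interface of cost $e^{(R+O(\eta))n}$.

**The omitted blocks.** All but at most $h$ blocks either consist of padding, with $e_j=c_j=0$, or contain $k$ transitions inside one component. Call blocks of the second kind **regular**.

Suppose $J<N$. Then $\sum_{j\le i}e_j>Rn$ and $\sum_{i<j\le J+1}c_j>Rn$, so regular blocks occur both up to $i$ and after $i$. Let $\sigma$ maximize $E_\sigma$ among the former, and let $\sigma'$ maximize $C_{\sigma'}$ among the latter. Then $\sigma'$ is reachable from $\sigma$, and $Rn\le(E_\sigma+\eta)ki+O(1)$. Consequently
$$0<\sum_{j>i}c_j-Rn\le(C_{\sigma'}+\eta)(n-ki)-Rn+O(1)\le\Phi_\eta n+O(1),\tag{3}$$
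where
$$\Phi_\eta=\max\Big[(C_{\sigma'}+\eta)\Big(1-\frac R{E_\sigma+\eta}\Big)-R\Big]$$
and the maximum ranges over all pairs with $\sigma'$ reachable from $\sigma$. For $\eta<R$, a pair that is not active contributes at most $\eta-R$. Hence $(\Phi_\eta)_+\to\Delta(R)$ as $\eta\to0$. Moreover, if $R>\gamma$, then $\Phi_\eta<0$ for small $\eta$.

**Part (i).** Let $R>\gamma$ and let $\eta$ be small. By (3), every header has $J=N$ for large $n$. No block is omitted, so $q$ has error at most $1/n$. Letting $\eta\to0$ and $R\downarrow\gamma$ gives $Q_\epsilon(W_n)\le e^{\gamma n+o(n)}$.

**Part (ii).** Before constructing $q$, replace $q^+$ by its equal mixture $\tilde q^+$ with the uniform distribution on the $e^{O(n)}$ well-formed strings. This changes the cost by a polynomial factor. The set on which $q^+<pW^+/2$ has $pW^+$-probability at most $2\,\mathrm{TV}(pW^+,q^+)$. Therefore
$$\mathbb E\,\mathrm{KL}(pW^+\|\,\tilde q^+)\le\log4+O(n)\,\mathbb E\,\mathrm{TV}(pW^+,q^+)=O(1).$$
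Given $x$, the omitted blocks are independent of the retained ones. By the chain rule, convexity and (2), filling them in adds at most $\max_\theta\sum_{j>J}(c_j+1)$ to the divergence from the true law of $(\theta,z_1,\dots,z_N)$. By (3) and the maximality of $J$, this is at most $\big((\Phi_\eta)_++2\eta\big)n+O(1)$. Concatenation cannot increase the divergence.

Apply this construction at a rate $R'<R$, with $\eta$ small enough that its cost is at most $e^{Rn}$. Let $\eta\to0$ and then $R'\uparrow R$. Since $\Delta$ is continuous, the optimal loss is at most $\Delta(R)n+o(n)$.

### B.2 Lower Bounds

Fix an active pair $(\sigma,\sigma')$ and $R>0$ such that $\Delta_0=C_{\sigma'}(1-R/E_\sigma)-R$ is positive. Let $\eta>0$ be small.

**Two families of loops.** For arbitrarily large $k$, some law on paths of length $k$ in $\sigma$ has $H(\Pi\mid Z)\ge(E_\sigma-\eta)k$. Conditioning on a suitable pair of endpoints lowers this by at most $2\log h$. Appending a fixed return path of fewer than $h$ transitions does not lower it. We obtain a law on loops at one state, all of one length $k_1$, with conditional entropy $e\ge(E_\sigma-2\eta)k_1$.

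For mutual information, the same two steps lose at most $2\log h+\log(bh+1)$. So $\sigma'$ has a law on loops of one length $k_2$ with mutual information $c\ge(C_{\sigma'}-2\eta)k_2$. Both lengths can be taken arbitrarily large.

**The reference model.** Let $\mu$ be the law of the input of the following accepting path. Follow a fixed path to the first loop state and take $N_1=\lceil(R+3\eta)n/e\rceil$ independent loops. Follow a fixed path to the second loop state and take $N_2$ independent loops. Then follow a fixed path to acceptance. Here $N_2$ is as large as the length limit allows, so
$$\kappa=\lim_{n\to\infty}\frac{N_2c}n\ge(C_{\sigma'}-2\eta)\Big(1-\frac{R+3\eta}{E_\sigma-2\eta}\Big).$$
Cut the source after the first $N_1$ loops, and let $U$ be the whole target. The prefix $V$ determines these loops and is determined by them.

Let $B$ list the output lengths of all loops and of the three fixed paths. For large $k_1,k_2$, it takes at most $e^{\eta n/2}$ values. The pair $(U,B)$ is equivalent to the list of the separate outputs. By the law of large numbers, in probability,
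$$-\frac1n\log\mu(V\mid U,B)\to R+3\eta,\qquad
\frac1n\log\frac{\mu(U,B\mid X)}{\mu(U,B\mid V)}\to\kappa.$$

**Hiding the boundaries.** We have
$$\mu(V\mid U,B)=\frac1A\cdot\frac{\mu(B\mid V,U)}{\mu(B\mid U)},\qquad
\frac{\mu(U,B\mid X)}{\mu(U,B\mid V)}=G\cdot\frac{\mu(B\mid X,U)}{\mu(B\mid V,U)}.$$
Each conditional probability of $B$ lies in $[e^{-\eta n},1]$, except with probability at most $e^{-\eta n/2}$. So with probability $1-o(1)$,
$$e^{(R+\eta)n}\le A\le e^{(R+5\eta)n},\qquad G\ge e^{(\kappa-2\eta)n}.$$

Apply Lemma 5.1 with $K=e^{(R+\eta)n}$ and $M=e^{(\kappa-R-7\eta)n}$. The lower bound on $\kappa$ shows that $\kappa-R-7\eta$ has lower limit at least $\Delta_0>0$ as $\eta\to0$. Hence every interface of cost at most $e^{Rn}$ has error $1-o(1)$ and loss at least $\Delta_0n-o(n)$.

Maximizing over active pairs proves both lower bounds when $0<R<\gamma$. The cases $\gamma=0$ and $\Delta(R)=0$ follow because cost is at least one and loss is nonnegative. ∎

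## C Related Work

The closest work is that of Snæbjarnarson et al. (2026a), which extends the token-to-character conversion of Vieira et al. (2025) to functional transducers. It introduces the liveness and cylinder checks and gives sufficient conditions for finite exact computation. Snæbjarnarson et al. (2026b) prove unbiasedness and almost-sure termination for stochastic pruning, and evaluate its variance experimentally. Our beam is a variant of theirs, and its sampling rule goes back to Horvitz and Thompson (1952) and Fearnhead and Clifford (2003). Our contributions are the cost characterizations, the score $\psi$ for stochastic maps, and the exact rates.

Hardness is known for particular inference problems. Geh et al. (2024) study marginalization over tokenizations, Pachet and Roy (2026) study exact conditioning, and Botta et al. (2025) give an exponential query bound for constrained generation. Those results exhibit hard instances, whereas ours match upper and lower bounds for each transformation.

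Hiding a seed and revealing its expansion is a standard cryptographic obstruction to sequential prediction (Vadhan and Zheng, 2012; Mazor et al., 2026). Arnon et al. (2026) also show that $k$ bits of hidden state can be removed at a cost of roughly $2^k$. Lemma 5.1 adapts this obstruction to a prescribed channel by Shannon's random coding.

Several other tools are classical. Tail probabilities of likelihood ratios are the language of Verdú and Han (1994). Charging each edge of a sparse graph to one endpoint appears in Chiba and Nishizeki (1985). Revealing block boundaries is standard for channels with synchronization errors (Dobrushin, 1967). Information quantities also govern the cost of sequential decoding (Arıkan, 1996), where the task is to recover a transmitted codeword.

## D Limitations

**Source models.** The lower bounds are worst-case, and their hard instances are random tables. They are consistent with the good performance reported for trained models. Error and loss are measured on targets drawn from the transduced model itself.

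**Computation.** We count queries. For functions, the beam needs only arithmetic and liveness checks, but those checks may be hard outside the finite-state class. For general stochastic maps, the minimax argument does not provide an efficient way to compute $\psi$.

**Precision.** The polynomial factors are not optimized, and the two bounds of Theorem 3.1 concern different, polynomially related errors. Theorems 3.2 and 6.1 use the same error on both sides.

**Hidden states.** Theorem 6.1 assumes that the input determines the path. Transducers with random state transitions fall under Theorem 3.1, but we do not give a formula for their exponent.
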